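# Limits of Effective $p$-Resistance for Clustering: Sharp Voltage Bounds and Hardness of Exact Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far two foundations of clustering via effective $p$-resistance can be pushed. Saito and Herbster (2023) justify such clustering by the statement that two-label $p$-Laplacian learning gives each vertex the label that is nearer in $p$-resistance. They also ask for an exact version of their approximate formula for this resistance. We show that the statement fails for every $p\ne2$: on any number of marked vertices, the learned labels and the order of the resistances can be prescribed independently. We then prove a replacement that is best possible over the range $p\ge2$. It confines the learned value to an explicit interval determined by three resistances. In particular, the chosen label is at most twice as far as the other in the $p$-resistance metric, and the factor two is optimal. Finally, for every $p\neq2$, comparing two $p$-resistances is PosSLP-hard on unweighted graphs, and computing one to polynomially many digits is P-hard on weighted graphs.

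## 1. Introduction

Effective resistance has two properties that suit it to graph clustering. It has a closed form in the pseudoinverse $L^+$ of the graph Laplacian. It also agrees with semi-supervised learning (SSL): if two vertices carry opposite labels, harmonic interpolation gives every other vertex the label at smaller resistance. Alamgir and von Luxburg (2011) proved the second property and asked whether it extends to the $p$-resistance $r_{G,p}$.

Saito and Herbster (2023) build a clustering algorithm on extensions of both properties. For the first, they use the approximation
$$r_{G,p}(i,j)\approx\|L^+\mathbf e_i-L^+\mathbf e_j\|_{G,q}^p,\qquad 1/p+1/q=1,\tag{1}$$
which is exact on trees, and they leave an exact representation for general graphs open. For the second, their Thm. 4.1 asserts a positive answer to the question above, against a counterexample proposed by Bridle and Zhu (2013).

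This leaves two issues: i) how much the $p$-resistance really says about SSL, and ii) whether Eq. (1) can be made exact.

For i), we show that no exact equivalence holds when $p\ne2$, either with $r_{G,p}$ or with any other dissimilarity. An approximate equivalence does hold, with a constant independent of the graph and of $p$. We find its optimal form over $p\ge2$, which includes the large values of $p$ that performed best in Saito and Herbster's experiments. For ii), we show that networks with $p\ne2$ simulate arbitrary circuits, which gives complexity lower bounds for any exact representation.

Our contributions are these. i) We show that labels and resistances are locally independent for every $p\neq2$ (Thm. 3.1). ii) We determine the closure of their joint range on three vertices over $p\ge2$ (Thms. 3.3 and 3.4). iii) We prove that exact $p$-resistance is hard for every $p\ne2$ (Thms. 4.1 and 4.2). *The appendices contain the proofs.*

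## 2. Preliminaries

Let $G=(V,E)$ be a finite connected graph with weights $w_e>0$, and let $1<p<\infty$. Orient the edges arbitrarily, and write $\nabla_e x$ for the difference of $x\in\mathbb R^V$ across $e$. The *energy* and the *$p$-resistance* are
$$S(x)=\|x\|_{G,p}^p=\sum_e w_e|\nabla_e x|^p,\qquad r_{G,p}(i,j)=\big(\min\{S(x):x_i=1,\ x_j=0\}\big)^{-1}.$$
The unique minimizer $x^{ij}\in[0,1]^V$ is the *voltage*. SSL gives $\ell$ the label of $i$ when $x^{ij}_\ell\ge1/2$.

Put $\phi(t)=\operatorname{sgn}(t)|t|^{p-1}$. The *current* on $e$ is $w_e\phi(\nabla_ex)$. A minimizer with prescribed boundary values is characterized by Kirchhoff's law: currents balance at each free vertex. For $x=x^{ij}$ this gives
$$\sum_e w_e\phi(\nabla_ex)\nabla_e g=S(x)(g_i-g_j)\qquad\text{for all }g\in\mathbb R^V.\tag{2}$$

The function $d=r_{G,p}^{1/(p-1)}$ is a metric (Herbster, 2010), called the *$p$-resistance metric*. Define the *length* of $e$ as $w_e^{-1/(p-1)}$. Lengths add in series, and weights add in parallel. If $D$ is the shortest-path metric of these lengths, then
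$$|E|^{-1/(p-1)}D\le d\le D.\tag{3}$$
The upper bound follows by keeping only a shortest path. For the lower bound, the function $\min\{D(j,\cdot),D(j,i)\}$ has energy at most $|E|D(i,j)$.

The *$p$-mean* of numbers $a_k$ with weights $w_k$ is the minimizer of $z\mapsto\sum_kw_k|z-a_k|^p$. It is monotone and commutes with affine maps, so it is 1-Lipschitz in the maximum norm. For two numbers it is the convex combination with coefficients proportional to $w_k^{1/(p-1)}$. We write $\mu(a,b,c)$ for the equally weighted $p$-mean of three numbers.

## 3. Semi-supervised Learning and $p$-Resistance

This section examines the equivalence asserted in Thm. 4.1 of Saito and Herbster (2023):
$$x^{ij}_\ell\ge\tfrac12\iff r_{G,p}(i,\ell)\le r_{G,p}(j,\ell).\tag{4}$$
We first show how completely it fails, and then what can be saved.

### 3.1. Independence of Labels and Resistances

A small example can be checked by hand. Take the unweighted cycle $v_0,\dots,v_5$, attach a leaf $j$ to $v_2$, and set $i=v_0$ and $\ell=v_3$. Since $d(i,v_2)<2$, the voltage at $v_2$ exceeds $1/3$. The voltage is linear along the long arc from $v_0$ to $v_2$, so
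$$x^{ij}_\ell=\tfrac14+\tfrac34x^{ij}_{v_2}>\tfrac12 .$$
However, for every $p\ge3$,
$$d(i,\ell)=3\cdot2^{-1/(p-1)}>2>d(j,\ell).$$
Thus Eq. (4) is false. Its published proof writes each resistance as a quadratic form and then follows the argument for $p=2$. That argument needs the same matrix for all three pairs, whereas the matrix depends on the pair when $p\ne2$.

The next theorem shows that, near the symmetric configuration, resistances place no constraint on voltages.

**Theorem 3.1.** *Let $p\ne2$ and $N\ge3$. There is $\varepsilon>0$ with the following property. For $1\le i<j\le N$ and $\ell\in\{1,\dots,N\}\setminus\{i,j\}$, choose any numbers with $|R_{ij}-1|<\varepsilon$ and $|X^{ij}_\ell-\frac12|<\varepsilon$. Then some weighted graph containing the vertices $1,\dots,N$ satisfies, for all these indices,*
$$r_{G,p}(i,j)=R_{ij},\qquad x^{ij}_\ell=X^{ij}_\ell .$$

**Corollary 3.2.** *For every $p\ne2$, any ordering of the $\binom N2$ resistances occurs together with any choice of the learned labels. In particular, Eq. (4) can fail on all triples of marked vertices at once. There are also graphs on which no function $V\times V\to\mathbb R$ satisfies Eq. (4) in place of $r_{G,p}$.*

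For the last claim, take $x^{12}_4,x^{23}_4,x^{31}_4>1/2$. Vertex 4 then prefers 1 to 2, 2 to 3, and 3 to 1.

### 3.2. The Sharp Replacement

Scale the weights so that $d(i,j)=1$. By the triangle inequality there are unique $s\in[0,1]$ and $h\ge0$ with
$$d(i,j)=1,\qquad d(j,\ell)=s+h,\qquad d(i,\ell)=1-s+h.\tag{5}$$
These are the distances in a star with legs $s$, $1-s$ and $h$. When $p=2$, or when $G$ is a tree, we have $x^{ij}_\ell=s$, which gives Eq. (4). In general the voltage lies in an interval around $s$.

**Theorem 3.3.** *For $p\ge2$ and distinct vertices satisfying Eq. (5),*
$$\frac{s^2}{s+h}\ \le\ x^{ij}_\ell\ \le\ 1-\frac{(1-s)^2}{1-s+h}.\tag{6}$$

No smaller closed interval is valid for all $p\ge2$.

**Theorem 3.4.** *Let $0<s<1$, $h>0$ and $\varepsilon>0$, and let $t$ lie strictly between the bounds in Eq. (6). For every sufficiently large $p$ there is a weighted graph with $x^{ij}_\ell=t$ whose three distances are within $\varepsilon$ of those in Eq. (5).*

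These results yield the correct form of Eq. (4).

**Corollary 3.5.** *If $p\ge2$ and $x_\ell^{ij}\ge1/2$, then*
$$d(i,\ell)\le2\,d(j,\ell),$$
*and no smaller constant is valid for all $p\geq 2$. For $1<p<2$ the implication holds with constant 3.*

Thus SSL does support clustering via $p$-resistance, in an approximate sense. Given two medoids and $p\ge2$, assigning vertices by their learned labels costs at most twice as much as assigning them to the nearer medoid.

## 4. Hardness of Exact $p$-Resistance

This section considers the basic step of $k$-medoids, which is to decide whether $r_{G,p}(i,\ell)<r_{G,p}(j,\ell)$. For $p=2$ this is rational linear algebra. It lies in NC, the class of problems solvable in polylogarithmic time with polynomially many processors.

The problem *PosSLP* asks whether a straight-line program, starting from 1 and using $+,-,\times$, outputs a positive integer. It captures polynomial-time computation with exact arithmetic, and it is not known to lie in NP (Allender et al., 2009).

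**Theorem 4.1.** *Fix $p\ne2$. Deciding whether $r_{G,p}(i,\ell)<r_{G,p}(j,\ell)$ is PosSLP-hard on simple unweighted graphs, and so is deciding whether $x^{ij}_\ell>1/2$. Moreover, there are arbitrarily large such graphs with*
$$0<|r_{G,p}(i,\ell)-r_{G,p}(j,\ell)|\le 2^{-2^{\Omega(|V|)}}.$$

So exponentially many digits may be needed to identify the nearer medoid. With weights, hardness remains at ordinary numerical precision.

**Theorem 4.2.** *Fix $p\ne2$. For integer weights written in binary, the comparison of resistances is P-hard. This holds even if the input includes an integer $b$ in unary and the two values are promised to differ by a factor of at least $1+2^{-b}$.*

For rational $p$, the right-hand side of Eq. (1) can be evaluated to $b$ digits in NC, using one pseudoinverse and entrywise powers. Unless $\mathrm{P}=\mathrm{NC}$, no exact representation of $p$-resistance shares this property. Neither theorem obstructs sequential approximation in polynomial time.

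## 5. Related Work

This section reviews the closest results and the origins of our tools.

Bridle and Zhu (2013) were the first to propose a counterexample to Eq. (4). Saito and Herbster (2023) dispute their computation. Our results confirm Bridle and Zhu's conclusion without using that computation, and extend it to every $p\ne2$, every pattern of labels and every dissimilarity. Other signs that $p\ne2$ behaves differently include the absence of a local star–triangle transform (Kalman and Krauthgamer, 2021) and the incompressibility of three-terminal networks (arXiv:2612.22878).

On the positive side, the estimate $x^{ij}_\ell\le d(j,\ell)/d(i,j)$ is known for all $p$; see Kajino and Shimizu (2024). It gives the constant 3 in Cor. 3.5. Our Lemma B.2 allows $d(i,\ell)$ in the denominator. For $p=2$, that is a classical bound on hitting probabilities (Lyons and Peres, 2016). Our multiplier is a modification of the one in Picone's identity (Allegretto and Huang, 1998).

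The smoothing step in Appendix A comes from the universal approximation theorem of Leshno et al. (1993). Scellier and Mishra (2023) use separated conductance scales to make circuits with diodes and amplifiers act as feed-forward networks. PosSLP-hardness is known for semidefinite feasibility (Tarasov and Vyalyi, 2008) and for recursive Markov chains (Etessami and Yannakakis, 2009). From the latter we borrow the layering of a program with one common scale per layer. Our networks use only passive edges with a single exponent.

## 6. Conclusion

For $p\ne2$, the $p$-resistance does not determine the SSL labels, and it has no exact representation that is as easy to evaluate as Eq. (1) unless $\mathrm P=\mathrm{NC}$. Over $p\ge2$, it determines the labels up to the optimal factor two.

The limitation of this work is that the factor is approached as $p\to\infty$. We do not determine the best constant for a single fixed $p\neq2$, or whether two suffices for $p<2$. We also leave open whether exact comparison reduces to PosSLP for rational $p$.

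## Appendix A. Proof for Theorem 3.1

A *gadget* $H$ is a connected weighted graph containing the terminals $1,\dots,N$. Let $E_H(y)$ be its least energy with terminal values $y\in\mathbb R^N$. The *test points* are $y^{ij}=\mathbf e_i-\mathbf e_j$ for $i<j$.

Call $H$ *regular* if, at each test point, the minimizer has a nonzero difference across every edge. The Hessian of the energy is then a Laplacian with positive weights. By the implicit function theorem, the minimizer is locally analytic in $y$ and in the weights. In particular, regularity persists under small changes of the weights.

### A.1. Auxiliary Lemmas

Define the $C^1$ function $\Psi(a,b)=\min_z(|z|^p+|z-a|^p+|z-b|^p)$, and put $\psi(t)=\Psi(t,1)$. For $b\neq0$ we have $\Psi(a,b)=|b|^p\psi(a/b)$.

**Lemma A.1.** *For $p\ne2$, the function $\psi$ is not a polynomial.*

*Proof.* Suppose it is. It grows like $|t|^p$ at both ends, so $p$ is an even integer. Put $k=p-1\ge3$. The minimizer solves $z^k+(z-t)^k+(z-1)^k=0$, which has the simple root $z=0$ at $t=-1$. Hence $\psi$ has rational Taylor coefficients at $-1$, and $\psi(0)$ is rational.

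By the series law, $\psi(0)=(1+\omega)^{-k}$ with $\omega=2^{-1/k}$. The numbers $1,\omega,\dots,\omega^{k-1}$ are linearly independent over $\mathbb Q$, so $(1+\omega)^k$ is irrational. This is a contradiction. ∎

**Lemma A.2.** *The tuples $(\nabla E_H(y^{ij}))_{i<j}$ of regular gadgets span $(\mathbf 1^\perp)^{\binom N2}$.*

*Proof.* Suppose that $\Lambda(F)=\sum_{i<j}\langle c^{ij},\nabla F(y^{ij})\rangle$, with $c^{ij}\perp\mathbf 1$, vanishes on every regular $E_H$. We show that all $c^{ij}$ are zero. Let $x(y)$ be the minimizer in a regular gadget. Differentiating in a weight gives
$$\Lambda\big(|\nabla_e x(\cdot)|^p\big)=0\qquad\text{for each edge }e.\tag{7}$$

*Step 1: a gadget for two linear forms.* Let $\lambda_1,\lambda_2$ be linear forms vanishing on $\mathbf 1$. Assume that, at each test point, none of $0,\lambda_1,\lambda_2$ is the average of the other two. This holds for a dense set of pairs. We add vertices one at a time, joining each to earlier vertices. The *ideal value* of a new vertex is the weighted $p$-mean of its earlier neighbors.

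First join a vertex to each terminal $a$ with weight $a$. At every test point its ideal value $z$ lies in $(-1,1)\setminus\{0\}$, so it differs from all terminal values.

Starting from this vertex, form a chain whose $a$-th vertex is joined to its predecessor and to terminal $a$. For any small positive vector $b$, suitable weights give the end of the chain the ideal value $(1-\sum_ab_a)z+\sum_ab_ay_a$. All values along the chain are near $z$, so its edge differences are nonzero at the test points.

Build three such chains, with $b=\beta\mathbf 1$, $\beta\mathbf 1+\beta'\lambda_1$ and $\beta\mathbf 1+\beta'\lambda_2$, where $0<\beta'\ll\beta\ll1$. Their ends have values of the form $u$, $u+\beta'\lambda_1(y)$ and $u+\beta'\lambda_2(y)$. Join a last vertex to these ends with equal weights. Its edge differences are also nonzero, since $\mu(a,b,c)=a$ only when $2a=b+c$.

Now multiply the weights that attach the $k$-th new vertex by $\eta^k$, and divide Kirchhoff's equation at that vertex by $\eta^k$. At $\eta=0$ the ideal values solve the system, and its Jacobian is triangular with nonzero diagonal. The solution is therefore analytic in $(\eta,y)$ near each $(0,y^{ij})$, and the gadget is regular for small $\eta>0$. Summing Eq. (7) over the last three edges and letting $\eta\to0$ gives
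$$\Lambda(\Psi(\lambda_1,\lambda_2))=0.$$
By continuity, this holds for all pairs of forms vanishing on $\mathbf 1$.

*Step 2: polynomials.* Fix $\lambda_2$ that is nonzero at all test points, and put $\tau=\lambda_1/\lambda_2$. Replacing $\lambda_1$ by $a\lambda_1+b\lambda_2$ gives $\Lambda(|\lambda_2|^p\psi(a\tau+b))=0$ for all real $a,b$. Convolve in $b$ with a smooth compactly supported function $\varrho$, and differentiate $k$ times in $a$ at zero:
$$(\psi*\varrho)^{(k)}(b)\,\Lambda(|\lambda_2|^p\tau^k)=0.$$
By Lemma A.1, the first factor is nonzero for some $\varrho$ and $b$. Thus $\Lambda(|\lambda_2|^pP(\tau))=0$ for every polynomial $P$.

The test points are pairwise nonparallel, so $\tau$ separates them for generic $\lambda_1$. Choose $P$ with arbitrary value and slope at $\tau(y^{ij})$ and with double zeros at the other test values. This gives $\lambda_2(c^{ij})=\lambda_1(c^{ij})=0$. Since $\lambda_1$ is generic, $c^{ij}=0$. ∎

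### A.2. Completing the Proof

Choose finitely many regular gadgets $H_k$ that span as in Lemma A.2, including all relabelings of their terminals. Multiply the weights of $H_k$ by $\alpha_k>0$ and glue the gadgets along the terminals. The resulting boundary energy is $\sum_k\alpha_kE_{H_k}$.

Hold $i$ and $j$ at $1$ and $-1$. Let $M^{ij}(\alpha)$ be the least energy, and let $\zeta^{ij}(\alpha)$ list the optimal values at the other terminals. At $\alpha=\mathbf 1$, symmetry and uniqueness give $\zeta^{ij}=0$, and all $M^{ij}$ are equal.

Consider a direction $\dot\alpha$ and put $F=\sum_k\dot\alpha_kE_{H_k}$. Implicit differentiation and Euler's identity give
$$\dot M^{ij}=F(y^{ij})=\tfrac1p(\partial_iF-\partial_jF)(y^{ij}),\qquad \dot\zeta^{ij}=-B_{ij}^{-1}\big(\partial_\ell F(y^{ij})\big)_{\ell\ne i,j}.$$
Here $B_{ij}$ is the Hessian in the free terminals. It is a Schur complement of a grounded Laplacian, so it is positive definite.

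The displayed map from $\nabla F(y^{ij})\in\mathbf 1^\perp$ to $\mathbb R^{N-1}$ is bijective. By Lemma A.2, the map $\alpha\mapsto(M^{ij},\zeta^{ij})_{i<j}$ has surjective derivative at $\mathbf 1$. Its image therefore contains a neighborhood of its value there. Finally, $r_{G,p}(i,j)=2^p/M^{ij}$ and $x^{ij}_\ell=(1+\zeta^{ij}_\ell)/2$, so a common rescaling of the weights proves the theorem. ∎

## Appendix B. Proof for Theorem 3.3

The idea is to test the resistance between $j$ and $\ell$ with a product of the other two voltages. Its energy is controlled by a scalar inequality.

**Lemma B.1.** *Let $p\ge2$, $0<\xi<1$ and $u=1-\xi$. For every real $\beta$,*
$$|u+\xi\beta|^p\le\xi|\beta|^p+\xi u(p\beta+p-2)+u^2.$$

*Proof.* The right side minus the left side tends to infinity with $|\beta|$, so it suffices to check its critical points. Put $v=u+\xi\beta$. At a critical point, $\phi(v)=u+\phi(\beta)$. Substituting $|v|^p=(u+\xi\beta)(u+\phi(\beta))$, the difference becomes
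$$u\big[(p-1)\xi\beta+(p-2)\xi-\phi(\beta)\big].$$
If $\beta\le0$, this is nonnegative because $(p-1)|\beta|-(p-2)\le|\beta|^{p-1}$. If $\beta>0$, the critical point equation gives $v>\beta$, and hence $\beta<v<1$. Then $\phi(\beta)=\phi(v)-u\le v-u=\xi\beta$, which again suffices. ∎

**Lemma B.2.** *Let $p\ge2$, $t=x^{ij}_\ell$ and $0\le a<t$. Then*
$$d(j,\ell)\ge a\,d(i,j)+\frac{t-a}{1-a}\,d(i,\ell).\tag{8}$$

*Proof.* Normalize $d(i,j)=1$. Put $x=x^{ij}$, $A=d(i,\ell)$ and $z=Ax^{\ell i}$. Then $S(x)=1$, $z\ge0$, $z_i=0$, and $z_\ell=S(z)=A$.

Identify each edge with $[0,1]$ and extend $x$ and $z$ linearly. Primes denote derivatives along edges. For a continuous piecewise $C^1$ function $y$, Jensen's inequality gives $S(y)\le\bar S(y):=\sum_ew_e\int_e|y'|^p$.

Fix $\varepsilon>0$ and define
$$\xi=\frac{x-a}{1+\varepsilon-a},\qquad u=1-\xi>0,\qquad\theta=\xi_\ell\in(0,1),\qquad\chi=\min\{\max\{\xi,0\},\theta\},$$
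$$y=\chi z,\qquad g=\chi(1-\chi)\,z^pu^{1-p}.$$
We claim that, almost everywhere on each edge,
$$|y'|^p\le\theta|z'|^p+\phi(\xi')g'.\tag{9}$$
Where $\xi<0$ or $z\xi'=0$, the last term vanishes and $|y'|\le\theta|z'|$, so the claim holds. Elsewhere put $\beta=uz'/(z\xi')$ and divide by $|z\xi'/u|^p$.

- Where $0<\xi<\theta$, the claim becomes $|u+\xi\beta|^p\le\theta|\beta|^p+\xi u(p\beta+p-2)+u^2$. This follows from Lemma B.1.
- Where $\xi>\theta$, it becomes $\theta^p|\beta|^p\le\theta|\beta|^p+\theta(1-\theta)(p\beta+p-1)$. This follows from $p\beta+p-1\ge-|\beta|^p$ and $\theta^p\le\theta^2$.

Integrate Eq. (9) and sum with weights $w_e$. Since $g_i=g_j=0$, Eq. (2) removes the last term. Hence $\bar S(y)\le\theta A$.

Next put $y_0=\min\{x,a\}$. We have $|y_0'|^p=\phi(x')y_0'$, so Eq. (2) gives $\bar S(y_0)=a$. Almost everywhere, at most one of $y'$ and $y_0'$ is nonzero. Thus $y+y_0$ has energy at most $T=\theta A+a$, vanishes at $j$, and equals $T$ at $\ell$. Therefore $r_{G,p}(j,\ell)\ge T^{p-1}$. Letting $\varepsilon\to0$ proves the lemma. ∎

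We now prove the upper bound in Eq. (6). That bound is at least $s$, so assume $t>s$. Taking $a=s$ in Eq. (8) gives
$$h\ge\frac{t-s}{1-s}(1-s+h),$$
which rearranges to the claim. Exchanging $i$ and $j$ gives the lower bound. ∎

## Appendix C. Proofs for Theorem 3.4 and Corollary 3.5

By symmetry assume $t\ge s$. Choose $s=t_0<\dots<t_K=t$, and put $t_{-1}=0$. For $0\le k\le K$ define
$$g_k=\Big(\frac{1-s}{1-t_k}\Big)^2,\qquad L_k=g_k(1-t_k),\qquad \tilde g_k^{\,1-p}=\sum_{k'=k}^K g_{k'}^{1-p}.$$
Take a path $j=v_{-1},v_0,\dots,v_K,\ell$ and one more vertex $i$, with the following edges.

- The edge $v_{k-1}v_k$ has length $\tilde g_k(t_k-t_{k-1})$.
- For $0\le k\le K$, an edge $iv_k$ has length $L_k$.
- The edge $v_K\ell$ has length $1-s+h-L_K$, which is positive by the assumption on $t$.

Assign the values $x_i=1$, $x_{v_k}=t_k$ and $x_\ell=t$. The current from $i$ to $v_k$ is $g_k^{1-p}$, and the current from $v_k$ to $v_{k-1}$ is $\tilde g_k^{\,1-p}$. Kirchhoff's law holds, so $x^{ij}_\ell=t$.

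For comparison, give $jv_0$ length $s$ and give $v_{k-1}v_k$, for $k\ge1$, the length
$$L_k-L_{k-1}=g_k(t_k-t_{k-1})\frac{1-t_k}{1-t_{k-1}}.$$
With these lengths, the function equal to $0$ at $i$ and $L_k$ at $v_k$ is 1-Lipschitz. Hence $D(i,v_k)=L_k$ and $D(v_0,v_K)=L_K-L_0$. The three shortest-path distances are therefore exactly those in Eq. (5).

Since $g_k$ increases, $(K+1)^{-1/(p-1)}g_k\le\tilde g_k\le g_k$. Choose the partition fine and then $p$ large. Every actual length is then within a factor arbitrarily close to one of its comparison length. Eq. (3) proves Thm. 3.4. ∎

For Cor. 3.5, Eq. (8) with $a=0$ gives the factor two. For optimality take $h=1$ and $s$ small. The upper bound in Eq. (6) exceeds $1/2$, so Thm. 3.4 applies with some $t>1/2$. The ratio of the distances approaches $(2-s)/(1+s)$, which tends to 2 as $s\to0$.

For any $p>1$, the test function $y_0$ of Appendix B with $a=t$ gives $d(j,\ell)\ge t\,d(i,j)$. If $t\ge1/2$, then $d(i,\ell)\le d(i,j)+d(j,\ell)\le3d(j,\ell)$. ∎

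## Appendix D. Proofs for Theorem 4.1 and Theorem 4.2

Throughout this appendix, constants depend only on $p$.

### D.1. From Voltages to Resistances

Both constructions have two poles, held at $1$ and $-1$, and a mirror automorphism $v\mapsto\bar v$ that exchanges them. By uniqueness, the minimizer satisfies $x_{\bar v}=-x_v$. A *ground* vertex is fixed by the mirror and so has value zero. Parallel edges are allowed.

Given output vertices $v_1,v_2$, form $G_k$ by attaching the same *probe* to $v_k,\bar v_k$. When these vertices have values $t,-t$, the probe has least energy $P(t)$. In both constructions $P$ is even and strictly increasing in $|t|$. Let $\mathcal E_k$ be the least energy of $G_k$. If $x$ is optimal for $G_1$, moving the probe gives
$$\mathcal E_2\le\mathcal E_1-P(x_{v_1})+P(x_{v_2}).\tag{10}$$
The same holds with the indices exchanged. So if $|x_{v_1}|-|x_{v_2}|$ has the same nonzero sign in both graphs, then $\mathcal E_1-\mathcal E_2$ has that sign.

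Put $G_1$ and $G_2$ in series, with poles $i,\ell$ and $\ell,j$. Then $r_{G,p}(i,\ell)=2^p/\mathcal E_1$ and $r_{G,p}(j,\ell)=2^p/\mathcal E_2$. By the series law, $x^{ij}_\ell>1/2$ exactly when the first resistance is smaller.

### D.2. Proof for Theorem 4.1

Let $\gamma=\max\{p-1,1/(p-1)\}>1$ and $f(t)=\operatorname{sgn}(t)|t|^\gamma$. A *net* is a layered circuit with inputs $1$ and $1/2$. Each later value is a sum of at most five terms $\pm f(u)$, with $u$ taken from the preceding layer.

*Step 1: a net evaluates the program.* Replace the program's output $N$ by $2N-1$, so that it is nonzero. Arrange the program in $L$ stages, each using only additions and subtractions or only multiplications. Earlier results and the constants $0,1$ are copied by adding zero or multiplying by one. Each stage has $O(L)$ integers, all bounded in absolute value by $W=2^{2^L}$.

The net carries the constant $1=f(1)$ through all layers. Iterating $f$ on $1/2$ produces $\varepsilon=2^{-\gamma^J}$, and hence $1+\varepsilon$, in $J$ layers. We encode a small number $a$ by $1+a$. For $|a|,|b|\le\rho$ with $\rho$ small,
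$$f(1+a)\pm\big(f(1+b)-1\big)=1+\gamma(a\pm b)+O(\rho^2).$$
To multiply, first compute $U=f(1+a)$, $V=f(1+b)$ and $U+V-1$. The next layer computes
$$f(U+V-1)-f(U)-f(V)+2=1+\gamma^3(\gamma-1)ab+O(\rho^3).$$

An integer $N_v$ at stage $k$ is thus encoded by $1+\varepsilon_k(N_v+e_v)$. Here $\varepsilon_0=\varepsilon$, and $\varepsilon_{k+1}$ equals $\gamma\varepsilon_k$ or $\gamma^3(\gamma-1)\varepsilon_k^2$ according to the type of stage. An error bound $e\le1$ at stage $k$ becomes $3We+O(\varepsilon_kW^3)$ at the next stage.

Take a large constant $K_0$ and choose $J=O(L)$ so that $\varepsilon\le(K_0W^3)^{-L-1}$. Induction gives $\varepsilon_k\le\gamma^k\varepsilon$ and $|e_v|\le\varepsilon(K_0W^3)^k\le1/2$. We obtain a net of depth $T=O(L)$, with all values in $[0,2]$ and with outputs
$$1+\varepsilon_L(N+e)\quad\text{and}\quad1,\qquad\text{where } |e|\le\tfrac12,\quad\varepsilon_L\ge2^{-2^{O(L)}}.\tag{11}$$

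*Step 2: the graph.* We use two components, a *leak* at a vertex and a *link* between two vertices. All their edges have weight one. Let $I(a,b)$ be the current that a link delivers to an end of value $b$ when its other end has value $a$.

- If $p>2$, a leak is one edge to each pole. At value $b$ it removes current $\phi(1+b)-\phi(1-b)=2\gamma b+O(b^2)$. A link is a single edge, so $I(a,b)=f(a-b)$.
- If $p<2$, a leak is an edge to the ground, and it removes current $\phi(b)$. A link has two helper vertices, each adjacent to both ends. One helper is joined to each pole. Thus
$$I(a,b)=\phi(\mu(a,b,1)-b)+\phi(\mu(a,b,-1)-b).$$
Since $0<\mu(0,0,1)<1$, this function is smooth near the origin. There $I(a,b)=\alpha a+O(|b|+a^2)$ with $\alpha>0$.

In both cases $I(a,b)\le I(b,b)\le0$ whenever $b\ge|a|$.

Layer 0 consists of one vertex and its mirror. That vertex has $Q+1$ edges to the positive pole and $Q$ edges to the negative pole. Layers $1,\dots,H$ continue it by a chain of links. Layer $H+1$ contains the two inputs of the net, joined to the end of the chain by two links and by one link, respectively.

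The remaining layers copy the net. A term $+f(u)$ in $v$ becomes a link $uv$, and a term $-f(u)$ becomes a link $\bar uv$. The probe is one more vertex, in a final layer, linked to the chosen output. Every layer vertex after layer 0 has a leak, and everything is mirrored. The probe energy $P$ is even and strictly convex, as Appendix D.1 requires. Let $\Delta=O(L)$ bound the number of links at a vertex.

*Step 3: the graph follows the net.* The largest $|x_v|$ in a layer does not increase with the layer. Otherwise, take the largest value among all later layers, which is positive by symmetry. Its vertex loses current through its leak and gains none through its links, contradicting Kirchhoff's law.

All values lie in $[-1,1]$, so Kirchhoff's law in layer 0 gives $|x_v|=O(1/Q)$ there. This value is nonzero. If it were zero, all layers would vanish, and the extra edge to the pole would be unbalanced.

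Put $y_v=x_v$ if $p>2$, and $y_v=\phi(x_v)$ if $p<2$. In the second case $x_v=f(y_v)$. Let $M_k$ be the largest $|y_v|$ in layer $k$, and let $\delta=\min\{1,\gamma-1\}$.

For large $Q$, Kirchhoff's law in layer $k\ge1$ first gives $M_k=O(\Delta M_{k-1}^\gamma)$. Inserting this bound in the expansions of Step 2 gives
$$\Big|y_v-\kappa\sum_u f(y_u)\Big|\le K_1\Delta^2M_{k-1}^{\gamma+\delta}.\tag{12}$$
The sum is over links from the preceding layer, and $\kappa$ is $1/(2\gamma)$ for $p>2$ and $\alpha$ for $p<2$. Indeed, each link contributes an error $O(M_{k-1}^{\gamma-1}M_k+M_{k-1}^{2\gamma})$, and the leak contributes $O(M_k^2)$.

Choose $Q$ polynomial in $\Delta$ so that
$$M_0\le\tfrac12,\qquad K_1\Delta^2M_0^\delta\le\kappa/2,\qquad2\kappa M_0^{(\gamma-1)/2}\le1.$$
Along the chain, Eq. (12) gives $0<M_k\le M_{k-1}^{(1+\gamma)/2}$. Hence $0<M_H\le2^{-2^{\Omega(H)}}$.

Let $y_*$ be the value of $y$ at the end of the chain. Set $R_{H+1}=2\kappa f(y_*)$ and $R_{k+1}=\kappa f(R_k)$, and normalize layer $k$ by $\hat y_v=y_v/R_k$. Put $\eta=K_1\Delta^2M_H^\delta/\kappa$. The normalized inputs are within $\eta$ of $1$ and $1/2$. Since $f$ is multiplicative, Eq. (12) says that each later gate is evaluated with error at most $\eta\max|\hat y_u|^\gamma$, where the maximum is over the preceding layer.

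The function $f$ is Lipschitz on $[-3,3]$, and each gate has at most five terms. So the total error is at most $K_2^T\eta$, provided this number is at most one. Some $H=O(L)$ makes it smaller than $\varepsilon_L/4$. By Eq. (11), $|x_{v_1}|-|x_{v_2}|$ then has the sign of $N$ in both $G_1$ and $G_2$.

Appendix D.1 completes the reduction, which takes polynomial time. Subdividing every edge once makes the graph simple and multiplies all resistances by $2^{p-1}$.

For the last assertion, fix the program and let $H$ grow. Then $|V|=\Theta(H)$, and $\mathcal E_1\ne\mathcal E_2$. Since $P$ is Lipschitz on $[-1,1]$, Eq. (10) and its counterpart give $|\mathcal E_1-\mathcal E_2|=O(M_H)$. The edges of layer 0 bound both energies below by a positive constant. The stated gap follows. ∎

### D.3. Proof for Theorem 4.2

We reduce from the evaluation of layered NAND circuits, which is P-complete (Greenlaw et al., 1995). Define
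$$g(a,b)=3\mu(a,b,0)-a-b,\qquad\nu=g(1,0)=\frac{3}{1+2^{1/(p-1)}}-1\ne0.$$
We have $g(0,0)=0$ and $g(1,1)=-\nu$. Hence, for bits $a,b$ and real $\omega$,
$$3g(\omega,0)-g(\omega a,0)-g(\omega b,0)+g(\omega a,\omega b)=3\nu\omega(1-ab).$$
The left side is a signed sum of 25 terms, each an input or a $p$-mean of three inputs. Mirrors supply the signs and the ground supplies zero. A binary tree of two-input means therefore computes this sum divided by 32.

Thus each layer of NAND gates can be evaluated by equally weighted $p$-means, with the scale $\omega$ multiplied by $3\nu/32$. We start with $\omega=1$, using the positive pole and the ground as inputs. The constant bit 1 is carried as the NAND of two zeros. Let $\omega$ now be the final scale. Take $v_1$ to be the output, with ideal value $0$ or $\omega$. Take $v_2$ to be the mean of the constant and the ground, with ideal value $\omega/2$.

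Number the $n$ mirror pairs in order of evaluation. Join each vertex of pair $k$ to its inputs by edges of weight $Z^{n+1-k}$. The probe is a unit edge from the chosen output to its mirror, so $P(t)=|2t|^p$.

Divide Kirchhoff's equation at a vertex by the weight of its input edges. All other edges then contribute $O(n/Z)$. On $[-2,2]$ we have $|\phi(a)-\phi(b)|\ge c|a-b|^{\max\{1,p-1\}}$. So each value is within $O((n/Z)^{1/\max\{1,p-1\}})$ of the $p$-mean of its inputs. Since $p$-means are 1-Lipschitz, these errors at most add over the $n$ pairs.

We have $|\omega|\ge2^{-O(n)}$. Taking $Z=2^{Kn}$ for a large integer constant $K$ makes the total error at most $|\omega|/8$. By Eq. (10), the sign of $\mathcal E_1-\mathcal E_2$ gives the output bit, and $|\mathcal E_1-\mathcal E_2|\ge2^{-O(n)}$. Both energies are at most $2^{O(n^2)}$, so the promise holds with $b=O(n^2)$. The graph and its weights can be written in logarithmic space. ∎
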